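# A Sharp Threshold for VB-FTRL in Online Learning of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** VB-FTRL learns quantum states online under the logarithmic loss. It minimizes the cumulative loss plus $\lambda$ times the negative log-determinant plus $\mu$ times a volumetric barrier. Tseng, Chen, Xiao, and Li proved that its regret over $T$ rounds in dimension $d$ is $O(d^2\log(d+T))$ when $\lambda=300$ and $\mu=10$. We ask how large $\mu$ has to be. For every $\lambda>0$, we show that there is a critical weight $\mu_c(\lambda)$. If $\mu\ge\mu_c(\lambda)$, the regret is logarithmic in every dimension. If $\mu<\mu_c(\lambda)$, it is $\Omega(\sqrt T)$ in every sufficiently large fixed dimension. We prove that $\mu_c(\lambda)-1\sim(115-20\sqrt{30})/(36\lambda)$ as $\lambda\to\infty$ and $\mu_c(\lambda)\sim\frac19\log^2(1/\lambda)$ as $\lambda\to0$. The weight $\mu=1$, which corresponds to a Gaussian approximation of Bayesian prediction, gives regret $\Omega(\sqrt T)$ for one qubit and every $\lambda$. For commuting matrices, all weights give polylogarithmic regret in fixed dimension. The main step shows that any single violation of the per-round potential inequality can be repeated $\Omega(\sqrt T)$ times in one additional dimension.

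## 1 Introduction

Let $\mathcal D_d$ be the set of $d\times d$ density matrices, that is, Hermitian positive semi-definite matrices of trace one. Online learning of quantum states with the logarithmic loss (LL-OLQS) is a game of $T$ rounds between Physicist and Reality. In round $t$:

- Physicist chooses $\rho_t\in\mathcal D_d$;
- Reality chooses a non-zero positive semi-definite matrix $A_t$;
- Physicist pays $f_t(\rho_t)$, where $f_t(\rho):=-\log\operatorname{tr}(A_t\rho)$.

The performance of Physicist is measured by
$$\mathrm{Regret}_T:=\sum_{t=1}^Tf_t(\rho_t)-\min_{\rho\in\mathcal D_d}\sum_{t=1}^Tf_t(\rho).$$

The game was introduced by Lin et al. [6] and Zimmert et al. [13]. For diagonal matrices it is Cover's online portfolio selection [2]. Exponential weights has regret at most $\log\binom{T+d^2-1}{d^2-1}$, and the exponent of $d$ cannot be lowered [5]. Senge [7] reports a lower bound of $\frac{d^2-1}{2}\log T-O_d(1)$ for every algorithm.

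Tseng et al. [9] attained regret $O(d^2\log(d+T))$ by convex optimization, extending the VB-FTRL algorithm of Jézéquel et al. [3] to density matrices. Given $\lambda,\mu>0$, put $R(\rho):=-\log\det\rho$ and
$$L_t:=\sum_{s=1}^tf_s+\lambda R,\qquad V_t:=\tfrac12\log\det\nabla^2L_t,\qquad P_t:=L_t+\mu V_t .$$
VB-FTRL plays the minimizer $\rho_t$ of $P_{t-1}$ on $\mathcal D_d$. The volumetric barrier $V_t$ is convex by the theory of VB-convexity developed in [9].

Existing analyses give sufficient conditions on the weights. The quantum analysis [9] takes $(\lambda,\mu)=(300,10)$. The classical condition [3, Theorem 2.1] allows $(16,7)$ and forces $\mu>8/5$. Jouanne et al. [4] use a modified volumetric term, with weights $(200,4)$ in our normalization. On the other hand, Jézéquel et al. derive VB-FTRL as a Gaussian approximation of exponential weights at temperature $\mu$, and the latter has logarithmic regret for every $\mu\ge1$. At the Bayesian value $\mu=1$, the iterate also has the form of the Wallace–Freeman estimator [12], with observed information in place of Fisher information.

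The closest negative result concerns the absence of a volumetric barrier. Zimmert et al. [13] showed that, for portfolios with $\mu=0$, the regret can be of order $2^d\log T\log\log T$. This leaves a natural question: *how much volumetric barrier does VB-FTRL need, and what happens with less?*

**Theorem 1.1.** *For every $\lambda>0$ there is a finite number $\mu_c(\lambda)$ with the following properties.*

1. *If $\mu\ge\mu_c(\lambda)$, then for all $d$ and $T$ and every strategy of Reality,*
$$\mathrm{Regret}_T\le(\mu d^2+\lambda d)\log\Big(1+\frac T{\lambda d}\Big)+\frac{\mu d^2}2\log\max\{\lambda,1\}+\lambda d.\tag{1}$$
2. *If $0<\mu<\mu_c(\lambda)$, there is $d_0$ such that the worst-case regret is $\Omega(\sqrt T)$ in each fixed dimension $d\ge d_0$.*
3. *We have $\mu_c(\lambda)>1+\frac1{30(\lambda+1)}$, and one can take $d_0=2$ whenever $\mu\le1+\frac1{30(\lambda+1)}$. For $\lambda\ge16$, we have $\mu_c(\lambda)\le1+7/\lambda$.*
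4. *Let $c_*:=(115-20\sqrt{30})/36\approx0.1515$. Then*
$$\mu_c(\lambda)=1+\frac{c_*+o(1)}\lambda\quad(\lambda\to\infty),\qquad\mu_c(\lambda)=\Big(\frac19+o(1)\Big)\log^2\frac1\lambda\quad(\lambda\to0).$$

Thus $\mu=1$ fails for a qubit whatever $\lambda$ is, while every $\mu>1$ succeeds in all dimensions once $\lambda$ is large. For $\lambda=300$, the threshold lies between $1.0001$ and $1.024$. The polynomial regret is caused by non-commutativity: on commuting matrices, all $\lambda,\mu>0$ give regret $O(\log^dT)$ for fixed $d$ (Appendix B).

The theorem also improves the guarantee of VB-FTRL. With $\lambda=16\sqrt d$ and $\mu=1+7/\lambda$, the coefficient of $\log T$ in (1) is at most $d^2+17d^{3/2}$. The analysis in [9] gives $15d^2+300d$, and the bound for exponential weights has coefficient $d^2-1$.

The proof faces two difficulties. The first is amortization. The known analyses require a potential inequality in every round, and one might expect occasional violations to be harmless. We show that any violation can be planted at $\Omega(\sqrt T)$ sites along a curve near the boundary of the state space, and that Reality can visit all the sites in $T$ rounds. Steering an iterate between targets in order to collect stability terms is an idea of Zimmert et al. [13]. Here we must also control a regularizer that depends on all past losses and reproduce an arbitrary violation at each site.

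The second difficulty is locating the threshold, which is a supremum over all dimensions and all histories. We reduce it to scalar problems through a quantitative form of the convexity of $V_t$.

Throughout, $\lambda$ and $\mu$ do not depend on $T$. We do not claim that the exponent $1/2$ in part 2 is the worst possible. We also do not prove that an exact threshold exists in each individual dimension. For every $d\ge3$, however, our necessary and sufficient conditions on $\mu$ both have the asymptotics in part 4 (see the end of Section 3).

### 1.1 Notation

We regard the set $\mathcal H^k$ of $k\times k$ Hermitian matrices as a real Hilbert space, with inner product $\langle U,W\rangle=\operatorname{tr}(UW)$ and norm $\|\cdot\|$. The operator norm is $\|\cdot\|_{\rm op}$. Hessians are self-adjoint operators on $\mathcal H^k$, and their determinants equal those of the vectorized Hessians in [9]. For a positive semi-definite operator $H$, we write $H[U]=\|U\|_H^2=\langle U,HU\rangle$.

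The Bregman divergence of $\varphi$ is
$$\mathcal B_\varphi(Y,X):=\varphi(Y)-\varphi(X)-\langle\nabla\varphi(X),Y-X\rangle .$$
We put $\omega(y):=y-\log(1+y)$. The function $\omega(y)/y^2=\int_0^1(1-s)(1+sy)^{-2}\,ds$ is convex and decreasing on $(-1,\infty)$.

We have $V_t\ge V_0=dR+\frac{d^2}2\log\lambda$. Hence every iterate is positive definite, and $\rho_1=I/d$ as in [9].

## 2 The Critical Weight

To motivate the definition of $\mu_c$, consider the decomposition used in [3, 9]. With all minima taken over $\mathcal D_d$, define
$$\delta_t:=f_t(\rho_t)+P_{t-1}(\rho_t)-P_t(\rho_{t+1}),\qquad\mathrm{Bias}_T:=\min P_T-\min P_0-\min\sum_{t=1}^Tf_t .$$
Telescoping, together with $V_T\ge V_0$, gives
$$\mathrm{Regret}_T=\mathrm{Bias}_T+\sum_{t=1}^T\delta_t,\qquad\mathrm{Bias}_T\ge0.\tag{2}$$
In the notation of [9], $\delta_t=\mathrm{Gain}_t+\mathrm{Miss}_t$, and the potential inequality proved there is $\delta_t\le0$. We define $\mu_c$ through a version of this inequality that allows affine terms and has no trace constraint.

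### 2.1 General Theory

A *loss* in dimension $k$ is a function $f(Z)=-\log(\alpha+\operatorname{tr}(AZ))$ of a positive definite $Z\in\mathcal H^k$, where $\alpha\ge0$, $A\ge0$, and $A\ne0$. For a finite family $\mathcal F$ of losses, with repetitions allowed, put
$$L_{\mathcal F}:=\sum_{f\in\mathcal F}f+\lambda R,\quad H_{\mathcal F}:=\nabla^2L_{\mathcal F},\quad V_{\mathcal F}:=\tfrac12\log\det H_{\mathcal F},\quad P_{\mathcal F}:=L_{\mathcal F}+\mu V_{\mathcal F}.$$
We omit the subscript when it is clear. Given another loss $g$, we write $\mathcal F+g$ for the enlarged family and set $\sigma(Z):=\|\nabla g(Z)\|^2_{H_{\mathcal F}(Z)^{-1}}$.

An invertible congruence $Z\mapsto CZC^*$ maps losses to losses and changes $R$ and $V$ by additive constants. We may therefore move any one point to $I$. At $I$, the matrix $a_f:=-\nabla f(I)$ is positive semi-definite with trace at most one.

Fix a direction $U\ne0$. Its *spectral data* is the following list of pairs $(w_i,u_i)$:

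- one pair $(\lambda,u_i)$ for each eigenvalue $u_i$ of $U$, counted with multiplicity;
- one pair $(1,\langle a_f,U\rangle)$ for each $f\in\mathcal F$.

Then $L(I+sU)=L(I)-\sum_iw_i\log(1+su_i)$. With $S_p:=\sum_iw_iu_i^p$, we have
$$S_2=H(I)[U],\qquad|u_i|\le\|U\|_{\rm op}\le b:=\sqrt{S_2/\lambda}.\tag{3}$$

Define $Q:\mathcal H^k\to\mathbb R^{\mathcal F}\oplus\mathcal H^k$ and a self-adjoint operator $J$ on the latter space by
$$QW:=\big((\langle a_f,W\rangle)_f,\ \sqrt\lambda\,W\big),\qquad J\big((x_f)_f,W\big):=\Big((\langle a_f,U\rangle x_f)_f,\ \tfrac12(UW+WU)\Big).$$
Then $H(I)=Q^*Q$, $\|J\|_{\rm op}\le\|U\|_{\rm op}$, $\langle QU,JQU\rangle=S_3$, and $\|JQU\|^2=S_4$. Let $\Pi$ be the orthogonal projection onto the range of $Q$, and let $\Pi^\perp$ be the complementary projection.

The next lemma collects the estimates we need. The comparison in (a) appears in [8, 9]. The calculation in (d) follows Vaidya [10] and Anstreicher [1] and uses the fourth-derivative estimate of [9].

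**Lemma 2.1.** *Let $Z>0$.*

(a) *We have $\nabla^2g\le\nabla^2R$, $0<\sigma\le1/\lambda$, and $V_{\mathcal F+g}=V_{\mathcal F}+\frac12\log(1+\sigma)$.*

(b) *We have $\nabla V(Z)\le0$ and $|DV(Z)[U]|\le k^2\|U\|_{\nabla^2R(Z)}$.*

(c) *If $Z+U>0$, then $\mathcal B_L(Z+U,Z)\ge\lambda\,\omega\big(\|U\|_{H(Z)}/\sqrt\lambda\big)$.*

(d) *The function $V$ is convex, and*
$$D^2V(I)[U,U]\ge\frac{\|\Pi JQU\|^2+3\|\Pi^\perp JQU\|^2}{S_2}.\tag{4}$$

*Proof.* Take $Z=I$. We have $\nabla^2g(I)[U]=\langle a_g,U\rangle^2\le\|U\|^2=\nabla^2R(I)[U]$. Part (a) follows from $H\ge\lambda\nabla^2R$ and the matrix determinant lemma. For (c), use (3) and the monotonicity of $\omega(y)/y^2$ to get
$$\sum_iw_i\omega(u_i)\ge S_2\,\omega(b)/b^2=\lambda\omega(b).$$

Let $\dot H$ and $\ddot H$ be the derivatives of $H(I+sU)$ at $s=0$. Differentiation gives $\dot H=-2Q^*JQ$, so $DV(I)[U]=-\operatorname{tr}(\Pi J)$. This proves (b), because $\Pi$ has rank $k^2$ and $J\ge0$ whenever $U\ge0$.

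Since $\operatorname{tr}(U^2W^2)\ge\operatorname{tr}(UWUW)$,
$$D^4R(I)[U,U,W,W]=4\operatorname{tr}(U^2W^2)+2\operatorname{tr}(UWUW)\ge\tfrac32\|UW+WU\|^2 .$$
Each loss contributes $6\langle a_f,U\rangle^2\langle a_f,W\rangle^2$ to $\ddot H[W]$. Hence $\ddot H\ge6Q^*J^2Q$. Writing $\|\cdot\|_F$ for the Frobenius norm of an operator, we obtain
$$\begin{aligned}D^2V(I)[U,U]&=\tfrac12\operatorname{tr}(H^{-1}\ddot H)-\tfrac12\operatorname{tr}\big((H^{-1}\dot H)^2\big)\\&\ge3\operatorname{tr}(\Pi J^2)-2\operatorname{tr}(\Pi J\Pi J)=\|\Pi J\Pi\|_F^2+3\|\Pi^\perp J\Pi\|_F^2 .\end{aligned}$$
Applying the last two operators to the unit vector $QU/\sqrt{S_2}$ gives (4). ∎

**Definition 2.2.** A *configuration* of dimension $k$ is a tuple $(\mathcal F,g,X,Y)$, where $X,Y\in\mathcal H^k$ are positive definite. Put
$$\mathrm{Drop}:=g(X)-g(Y)-\mathcal B_L(Y,X),\qquad\mathrm{Vol}:=\mathcal B_V(Y,X)+\tfrac12\log(1+\sigma(Y)).$$
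Let $\mu_k(\lambda)$ be the supremum of $\mathrm{Drop}/\mathrm{Vol}$ over configurations of dimension $k$. The *critical weight* is $\mu_c(\lambda):=\sup_k\mu_k(\lambda)$.

Neither $\mathrm{Drop}$ nor $\mathrm{Vol}$ involves $\mu$, and $\mathrm{Vol}>0$ by Lemma 2.1. Below, $H_t:=\nabla^2L_t$ and $\sigma_t:=\|\nabla f_t(\rho_t)\|^2_{H_{t-1}(\rho_t)^{-1}}$.

**Lemma 2.3.** *For the configuration $(\{f_1,\dots,f_{t-1}\},f_t,\rho_t,\rho_{t+1})$, we have $\delta_t=\mathrm{Drop}-\mu\mathrm{Vol}$. Moreover, $\delta_t\ge-\mu\sigma_t/2$.*

*Proof.* By optimality, $\nabla P_{t-1}(\rho_t)$ is a multiple of $I$. Therefore
$$P_{t-1}(\rho_{t+1})-P_{t-1}(\rho_t)=\mathcal B_{P_{t-1}}(\rho_{t+1},\rho_t),$$
and the identity follows from Lemma 2.1(a). Also, $P_t(\rho_{t+1})\le P_t(\rho_t)$ gives $\delta_t\ge-\frac\mu2\log(1+\sigma_t)$. ∎

### 2.2 Estimates of the Critical Weight

Normalize a configuration so that $Y=I$. Put $U:=Y-X$ and $u:=\langle a_g,U\rangle$, and take the spectral data of $U$. Both $u$ and the $u_i$ are less than one, and
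$$\mathrm{Drop}=-\log(1-u)-\sum_iw_i\psi(u_i),\tag{5}$$
where
$$\psi(v):=\frac v{1-v}+\log(1-v)=v^2\int_0^1\frac{s\,ds}{(1-sv)^2}.$$
For $|v|<1$, we have $\psi(v)=\sum_{p\ge2}\frac{p-1}pv^p$.

If $\mathrm{Drop}>0$, then $u>0$ and the largest eigenvalue of $U$ is at least $u$. Together with the Cauchy–Schwarz inequality, this gives
$$0<u\le b,\qquad\mathcal B_L(Y,X)\ge\lambda\psi(u),\qquad\sigma(Y)\ge u^2/S_2.\tag{6}$$

Scalar configurations already show that $\mu=1$ is too small.

**Lemma 2.4.** *We have $\mu_1(\lambda)>1+\frac1{30(\lambda+1)}$. As $\lambda\to0$, we have $\mu_1(\lambda)\ge(\frac19-o(1))\log^2(1/\lambda)$.*

*Proof.* Fix $u\in(0,1)$ and $\beta>0$, and put $r:=1/(1-u)$. Let $Y=1$, $X=1-u$, and $g(z)=-\log z$. Let $\mathcal F$ consist of $q$ copies of $-\log(\sqrt{q/\beta}+z)$.

As $q\to\infty$, the function $L''$ converges with its derivatives to $\beta+\lambda/z^2$ on $[X,1]$. The limit of $V''$ is at most $3\lambda/(\beta z^4)$, and
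$$\int_X^1(1-z)z^{-4}\,dz=\frac{(r-1)^2(2r+1)}6\le\frac{u^2r^3}2 .$$
Hence, whenever the numerator is positive,
$$\mu_1(\lambda)\ge\frac{2\log r-2\lambda\psi(u)-\beta u^2}{3\lambda u^2r^3/\beta+1/(\beta+\lambda)}.$$

First take $u=\frac1{20(\lambda+1)}$ and $\beta=1/u-\lambda$. Then $\lambda u\le\frac1{20}$, $r\le\frac{20}{19}$, and $1/\beta\le\frac{20}{19}u$. Since $\log r\ge u+u^2/2$ and $\psi(u)\le u^2/2+u^3r$, the numerator is at least $u(1+0.89u)$. The denominator is at most $u(1+0.19u)$. The ratio exceeds $1+2u/3$, which proves the first claim.

Next put $\ell:=\log(1/\lambda)$, $r:=(\lambda\ell)^{-1/3}$, and $\beta:=\log r\sim\ell/3$. The numerator is at least $\beta-2\lambda r$, and the denominator is at most $(1+3/\ell)/\beta$. This proves the second claim. ∎

**Lemma 2.5.** *Let $\lambda\ge16$. Every configuration with $\mathrm{Drop}>0$ satisfies*
$$b\le\frac3\lambda,\qquad\mathrm{Drop}\le u-\frac{S_2}{2\beta_\lambda},\qquad\text{where }\beta_\lambda:=\frac\lambda{\lambda-1}\Big(1+\frac2\lambda\Big)^2.\tag{7}$$
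*Moreover, $\mu_c(\lambda)\le1+7/\lambda$.*

*Proof.* Comparing power series gives $-\log(1-u)\le u+\psi(u)$. By (6),
$$\mathrm{Drop}\le u-(1-1/\lambda)\,\mathcal B_L(Y,X).$$
Since $\psi(v)/v^2$ is increasing, (3) gives $\mathcal B_L(Y,X)\ge\lambda\psi(-b)$. Jensen's inequality in the integral formula for $\psi$ gives $\psi(-b)\ge\frac12b^2(1+2b/3)^{-2}$. Thus
$$\mathrm{Drop}\le u-q(b),\qquad q(b):=\frac{(\lambda-1)b^2}{2(1+2b/3)^2},$$
and $q(b)<u\le\min\{b,1\}$.

The function $q$ is increasing and $q(1)>1$, so $b<1$. The function $q(b)/b$ is increasing on $(0,1]$ and exceeds one at $3/\lambda$. This proves (7).

By (7), the AM–GM inequality, and (6),
$$\mathrm{Drop}\le\frac{\beta_\lambda u^2}{2S_2}\le\frac{\beta_\lambda}2\sigma(Y).$$
Since $\sigma\le1/\lambda$, we have $\sigma\le(1+\frac1{2\lambda})\log(1+\sigma)$. It remains to note that $\beta_\lambda(1+\frac1{2\lambda})\le1+7/\lambda$ for $\lambda\ge16$. ∎

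The sharp asymptotics use (4). The next two lemmas are proved in Appendix A.

**Lemma 2.6.** *As $\lambda\to\infty$, both $\mu_2(\lambda)$ and $\mu_c(\lambda)$ equal $1+(c_*+o(1))/\lambda$.*

**Lemma 2.7.** *The critical weight is finite for every $\lambda>0$. As $\lambda\to0$, we have $\mu_c(\lambda)\le(\frac19+o(1))\log^2(1/\lambda)$.*

## 3 Proof of Theorem 1.1

### 3.1 Regret Above the Threshold

If $\mu\ge\mu_d(\lambda)$, then $\delta_t\le0$ in dimension $d$ by Lemma 2.3. Part 1 therefore follows from (2) and the next lemma, which tightens the bias estimate of [9].

**Lemma 3.1.** *For all $\lambda,\mu>0$, the quantity $\mathrm{Bias}_T$ is at most the right-hand side of (1).*

*Proof.* Let $\rho$ minimize $L_T$ on $\mathcal D_d$. The optimality condition reads
$$\sum_t\frac{A_t}{\operatorname{tr}(A_t\rho)}+\lambda\rho^{-1}=(T+\lambda d)I.$$
Taking its trace, we find
$$\operatorname{tr}H_T(\rho)=\sum_t\frac{\|A_t\|^2}{\operatorname{tr}(A_t\rho)^2}+\lambda(\operatorname{tr}\rho^{-1})^2\le\frac{d^2(T+\lambda d)^2}{\min\{\lambda,1\}}.$$
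Since $V_0(I/d)=\frac{d^2}2\log(\lambda d^2)$, the AM–GM inequality gives
$$V_T(\rho)-V_0(I/d)\le d^2\log\Big(1+\frac T{\lambda d}\Big)+\frac{d^2}2\log\max\{\lambda,1\}.$$
Let $\rho^\circ$ minimize $\sum_tf_t$. Comparing $\rho$ with $(1-\alpha)\rho^\circ+\alpha I/d$, where $\alpha=\lambda d/(T+\lambda d)$, gives
$$L_T(\rho)-\lambda R(I/d)-\sum_tf_t(\rho^\circ)\le\lambda d\log\frac1\alpha+T\log\frac1{1-\alpha}\le\lambda d\log\Big(1+\frac T{\lambda d}\Big)+\lambda d.$$
Adding $\mu$ times the preceding bound proves the lemma. ∎

The coefficient of $\log T$ in (1) is tight up to a factor $1-1/d$. To see this, take $A_t=e_1e_1^*$ in every round. Then $V_t=V_0+\frac12\log(1+t/\lambda)$. Hence $(\rho_{t+1})_{11}=(t+\lambda')/(t+d\lambda')$ with $\lambda'=\lambda+\mu d$, and the regret is $(d-1)\lambda'\log T+O(1)$.

### 3.2 Strategy of Reality

We now prove the following theorem, which implies part 2.

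**Theorem 3.2.** *If $0<\mu<\mu_k(\lambda)$ and $d>k$, there is $c>0$ such that, for all large $T$, some sequence $A_1,\dots,A_T$ gives $\mathrm{Regret}_T\ge c\sqrt T$.*

Fix a configuration $(\mathcal F,g,X,Y)$ of dimension $k$ with
$$\Delta:=\mathrm{Drop}-\mu\mathrm{Vol}>0 .$$
By continuity, we may assume that the matrices of all losses in $\mathcal F+g$ are positive definite. Put $m:=d-k$ and $\Gamma:=-\nabla P_{\mathcal F}(X)$. Fix a compact convex set $\mathcal Z$ of positive definite matrices that contains $Y$ and a neighborhood of $X$.

The construction has two large integer parameters $K\ge\kappa$. Set
$$\varepsilon:=\frac1{\kappa K^2},\qquad n:=\kappa^2K^2=\frac\kappa\varepsilon .$$
In the rest of this section, constants may depend on the configuration, $d$, $\lambda$, and $\mu$, but not on $\kappa$ or $K$.

**Sites.** Let $\operatorname{Rot}$ denote conjugation by the rotation through the angle $1/K$ in the plane of $e_m$ and $e_{m+1}$. Then $\|\operatorname{Rot}M-M\|\le2\|M\|/K$. For $1\le j\le K$, define
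$$\xi(Z):=\frac{1-\varepsilon\operatorname{tr}Z}mI_m\oplus\varepsilon Z,\qquad\chi_j:=\operatorname{Rot}^j\xi(X)\in\mathcal D_d .$$
For a loss $f\in\mathcal F+g$ with data $(\alpha,A)$, its *copy at site $j$* is
$$f^{(j)}(\rho):=-\log\operatorname{tr}\big(\rho\operatorname{Rot}^j(\varepsilon\alpha I+(0\oplus A))\big).$$
This is a legal loss in LL-OLQS, and
$$f^{(j)}(\operatorname{Rot}^j\xi(Z))=f(Z)-\log\varepsilon.\tag{8}$$
For $i\ne j$, the trace in $f^{(i)}(\chi_j)$ is at least $\lambda_{\min}(A)\sin^2(|i-j|/K)/(2m)$. Therefore
$$\|\nabla f^{(i)}(\chi_j)\|=O\big(K^2/(i-j)^2\big).\tag{9}$$

**Order of play.** Call a matrix *mild* if it lies between $I/2$ and $3I/2$. Let $B_1,\dots,B_{d^2-1}$ be an orthonormal basis of the traceless Hermitian matrices. Reality plays in three stages.

1. She makes $n$ passes through the list of mild matrices $I\pm B_l/2$.
2. She plays $f^{(j)}$ for every $f\in\mathcal F$ and $1\le j\le K$.
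3. For $j=1,\dots,K$, she plays the $j$-th steering batch, defined below, and then plays $g^{(j)}$.

We call the $K$ rounds with losses $g^{(j)}$ the *scoring rounds*.

**Steering.** Let $\Psi_j$ be the sum of the losses in Stage 1 and the first $j$ batches. Put
$$\Xi_j:=\sum_{i\ne j}\sum_{f\in\mathcal F}f^{(i)}+\sum_{i<j}g^{(i)},\qquad G_j:=\varepsilon^{-1}\operatorname{Rot}^j(0\oplus\Gamma)-\nabla\Xi_j(\chi_j).$$
Let $F_j$ be the traceless part of $G_j-\nabla\Psi_{j-1}(\chi_j)$. The $j$-th batch consists of $p_j:=\lfloor4\|F_j\|\rfloor+1$ copies of
$$I-\frac{F_j-\operatorname{tr}(F_j\chi_j)I}{p_j}.$$
This matrix is mild, and its inner product with $\chi_j$ is one.

Write $\equiv$ for equality modulo multiples of $I$. The gradient of the batch at $\chi_j$ is $\equiv F_j$, so $\nabla\Psi_j(\chi_j)\equiv G_j$. Consequently, $\Phi_j:=\Psi_j+\Xi_j$ satisfies
$$\nabla\Phi_j(\chi_j)\equiv\varepsilon^{-1}\operatorname{Rot}^j(0\oplus\Gamma).\tag{10}$$
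The function $\Phi_j$ is the sum of all losses preceding the $j$-th scoring round, except for the copies at site $j$.

### 3.3 Regret Analysis

We prove three statements in turn.

1. The strategy uses $O(n)$ rounds.
2. The sum of $\delta_t$ over the non-scoring rounds is at least $-O(\log n)$.
3. In each scoring round, $\delta_t\ge\Delta-O(\kappa^{-1/4})$.

#### 3.3.1 Bounding the Number of Rounds

Let $n_j$ be the number of losses in $\Psi_j$. Losses with mild matrices have bounded gradients and Hessians on $\mathcal D_d$. By (9), $\|G_j\|=O(n)$. Hence $n_1=O(n)$.

For $1\le j<K$,
$$F_{j+1}\equiv(G_{j+1}-\operatorname{Rot}G_j)+(\operatorname{Rot}G_j-G_j)-\big(\nabla\Psi_j(\chi_{j+1})-\nabla\Psi_j(\chi_j)\big).$$
The last two terms have norms $O(n/K)$ and $O(n_j/K)$. For the first term, use $\nabla f^{(i+1)}(\chi_{j+1})=\operatorname{Rot}\nabla f^{(i)}(\chi_j)$. All summands cancel except those from the end sites:
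$$G_{j+1}-\operatorname{Rot}G_j=\sum_{f\in\mathcal F}\operatorname{Rot}\nabla f^{(K)}(\chi_j)-\sum_{f\in\mathcal F+g}\nabla f^{(1)}(\chi_{j+1}).$$
By (9), there is a constant $C$ such that
$$n_{j+1}\le\Big(1+\frac CK\Big)n_j+\frac{Cn}K+CK^2\Big(\frac1{j^2}+\frac1{(K-j)^2}\Big).$$
Iterating gives $n_K=O(n)$. There are only $O(K)$ other rounds.

#### 3.3.2 Bounding $\delta_t$ in Non-Scoring Rounds

By Lemma 2.3, it suffices to bound the sum of the $\sigma_t$. The list in Stage 1 spans $\mathcal H^d$, and $\nabla^2R\ge\mathrm{Id}$ on $\mathcal D_d$. After $q$ passes, we therefore have $H_t\ge(\lambda+cq)\mathrm{Id}$ on $\mathcal D_d$ for a constant $c>0$. Stage 1 thus contributes $O(\log n)$.

From then on, $H_t\ge cn\,\mathrm{Id}$. Each steering round has $\sigma_t=O(1/n)$, so the steering rounds contribute $O(1)$.

Consider a round of Stage 2. At $I/d$, the gradient of $R$ and the total gradient of Stage 1 are multiples of $I$. The gradient of each other loss has norm at most $d$, and $\nabla V_{t-1}(I/d)=O(1)$ by Lemma 2.1(b). So the traceless part of $\nabla P_{t-1}(I/d)$ is $O(K)$.

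Since $P_{t-1}$ is $cn$-strongly convex on $\mathcal D_d$, we get $\|\rho_t-I/d\|=O(K/n)$. For large $\kappa$, this gives $\rho_t\ge I/(2d)$, so $\|\nabla f_t(\rho_t)\|\le2d$ and $\sigma_t=O(1/n)$. Stage 2 therefore contributes $O(1)$.

#### 3.3.3 Bounding $\delta_t$ in Scoring Rounds

Let $t$ be the $j$-th scoring round. By unitary invariance, we may apply $\operatorname{Rot}^{-j}$ to all matrices. Then $\chi_j$ becomes $\chi:=\xi(X)$. Write $\Phi:=\Phi_j$ and $E:=\nabla^2\Phi(\chi)$.

Let $\xi'$ be the linear part of $\xi$; its values are traceless. Let $\mathcal N$ be the space of matrices in $\mathcal H^d$ whose lower-right $k\times k$ block is zero. Every element of $\mathcal H^d$ is uniquely of the form $\xi'U+M$ with $U\in\mathcal H^k$ and $M\in\mathcal N$.

The next lemma says that the potential near the site reproduces that of the configuration.

**Lemma 3.3.** *Uniformly for $Z\in\mathcal Z$, $U\in\mathcal H^k$, and $M\in\mathcal N$,*
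$$H_{t-1}(\xi(Z))[\xi'U+M]=\big(1+O(\kappa^{-1/2})\big)\big(H_{\mathcal F}(Z)[U]+E[M]\big).\tag{11}$$
*Moreover, there is a number $c_j$, independent of $Z$, such that*
$$\begin{aligned}P_{t-1}(\xi(Z))&=c_j+P_{\mathcal F}(Z)+\langle\Gamma,Z\rangle+O(\kappa^{-1/2}),\\P_t(\xi(Z))&=c_j-\log\varepsilon+P_{\mathcal F+g}(Z)+\langle\Gamma,Z\rangle+O(\kappa^{-1/2}).\end{aligned}\tag{12}$$

*Proof.* For each loss $\phi$ in $\Phi$, put $\gamma_\phi:=\varepsilon\|\nabla\phi(\chi)\|$. This is $O(\varepsilon)$ for a mild matrix. By (9), it is $O(\kappa^{-1}(i-j)^{-2})$ for a copy at site $i\ne j$. Hence
$$\sum_\phi\gamma_\phi^2=O(n\varepsilon^2+\kappa^{-2})=O(\kappa^{-2}).\tag{13}$$
Moving from $\chi$ to $\xi(Z)$ multiplies the trace inside $\phi$ by $1+O(\gamma_\phi)$. By (10) and (13),
$$\Phi(\xi(Z))=\Phi(\chi)+\langle\Gamma,Z-X\rangle+O(\kappa^{-2}),\qquad\nabla^2\Phi(\xi(Z))=(1+O(\kappa^{-1}))E,\tag{14}$$
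where the second relation compares quadratic forms.

Let $\Lambda:=L_{t-1}-\Phi=\lambda R+\sum_{f\in\mathcal F}f^{(j)}$. By (8),
$$\Lambda(\xi(Z))=L_{\mathcal F}(Z)-\lambda m\log(1-\varepsilon\operatorname{tr}Z)+\text{const}.\tag{15}$$
Put $\tilde H:=\nabla^2\Lambda(\xi(Z))$. We have four estimates:
$$\begin{aligned}\tilde H[\xi'U]&=H_{\mathcal F}(Z)[U]+O(\varepsilon^2)\|U\|^2,&E[\xi'U]&=O(\kappa^{-2})\|U\|^2,\\\tilde H[M]&=O(\varepsilon^{-1})\|M\|^2,&E[M]&\ge c\kappa\varepsilon^{-1}\|M\|^2.\end{aligned}\tag{16}$$
The first row follows from (15) and (13). The bound on $E[M]$ comes from Stage 1. For $\tilde H[M]$, Lemma 2.1(a) gives $\tilde H\le(\lambda+|\mathcal F|)\nabla^2R$, and
$$\nabla^2R(\xi(Z))[M]=\|\xi(Z)^{-1/2}M\xi(Z)^{-1/2}\|^2=O(\varepsilon^{-1})\|M\|^2\tag{17}$$
because the lower-right block of $M$ vanishes.

On $\mathcal Z$, the form $H_{\mathcal F}(Z)[U]$ is comparable to $\|U\|^2$. Thus $E[\xi'U]=O(\kappa^{-1})\tilde H[\xi'U]$ and $\tilde H[M]=O(\kappa^{-1})E[M]$. By the Cauchy–Schwarz inequality, the cross terms of both forms are $O(\kappa^{-1/2})(\tilde H[\xi'U]\,E[M])^{1/2}$. Together with (14), this proves (11).

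Neither $E$ nor the change of variables $(U,M)\mapsto\xi'U+M$ depends on $Z$. Taking determinants in (11) therefore gives
$$V_{t-1}(\xi(Z))=V_{\mathcal F}(Z)+\text{const}+O(\kappa^{-1/2}).$$
The same argument with $\mathcal F+g$ in place of $\mathcal F$ applies to $V_t$, with the same $E$ and hence the same constant. Combining these relations with (8), (14), and (15) proves (12). ∎

We next show that $\chi$ is almost stationary for $P_{t-1}$. The smooth function $P_{\mathcal F}+\langle\Gamma,\cdot\rangle$ has zero gradient at $X$. For $\|U\|=1$ and small $s>0$, convexity and (12) give
$$DP_{t-1}(\chi)[\xi'U]\le\frac{P_{t-1}(\xi(X+sU))-P_{t-1}(\chi)}s=O\Big(s+\frac{\kappa^{-1/2}}s\Big).$$
Take $s=\kappa^{-1/4}$ and apply this to $\pm U$. We get $|DP_{t-1}(\chi)[\xi'U]|=O(\kappa^{-1/4})\|U\|$.

Now let $M\in\mathcal N$ be traceless. Then $D\Phi(\chi)[M]=0$ by (10), and the copies at site $j$ are constant in the direction $M$. Only $\lambda R+\mu V_{t-1}$ contributes to the derivative. By Lemma 2.1(b), (16), and (17),
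$$|DP_{t-1}(\chi)[M]|=O\big(\|M\|_{\nabla^2R(\chi)}\big)=O(\kappa^{-1/2})E[M]^{1/2}.$$
In view of (11), every traceless $W$ therefore satisfies
$$|DP_{t-1}(\chi)[W]|\le\eta\|W\|_{H_{t-1}(\chi)},\qquad\eta=O(\kappa^{-1/4}).$$

Put $r:=\|\rho_t-\chi\|_{H_{t-1}(\chi)}$. By Lemma 2.1(c) and the convexity of $V_{t-1}$,
$$0\ge P_{t-1}(\rho_t)-P_{t-1}(\chi)\ge-\eta r+\lambda\omega(r/\sqrt\lambda).$$
Since $\omega(y)\ge y^2/(2+2y)$ for $y\ge0$, this forces $r=O(\eta)$ when $\kappa$ is large. It follows that $P_{t-1}(\rho_t)\ge P_{t-1}(\chi)-O(\eta^2)$. By Lemma 2.1(a), the ratio $\operatorname{tr}(A_t\rho_t)/\operatorname{tr}(A_t\chi)$ is within $r/\sqrt\lambda$ of one, so $f_t(\rho_t)=f_t(\chi)+O(\eta)$.

Finally, $P_t(\rho_{t+1})\le P_t(\xi(Y))$. Using (8) and (12), we conclude that
$$\begin{aligned}\delta_t&\ge f_t(\chi)+P_{t-1}(\chi)-P_t(\xi(Y))-O(\kappa^{-1/4})\\&\ge g(X)+P_{\mathcal F}(X)+\langle\Gamma,X-Y\rangle-P_{\mathcal F+g}(Y)-O(\kappa^{-1/4})\\&=\Delta-O(\kappa^{-1/4}).\end{aligned}$$

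#### 3.3.4 Completing the Proof

Fix $\kappa$ so large that $\delta_t\ge\Delta/2$ in every scoring round. By (2), the strategy yields regret at least $K\Delta/2-O(\log(\kappa K))$ in at most $C\kappa^2K^2$ rounds.

Given a large $T$, take $K=\lfloor\sqrt{T/C}/\kappa\rfloor$. Fill the remaining rounds with $A_t=I$, which leaves the regret unchanged. This proves Theorem 3.2.

If $\mu<\mu_c(\lambda)$, then $\mu<\mu_k(\lambda)$ for some $k$, so part 2 of Theorem 1.1 holds with $d_0=k+1$. Finiteness of $\mu_c$ and parts 3 and 4 follow from Lemmas 2.4–2.7, together with Theorem 3.2 for $k=1$. ∎

In a given dimension $d$, we have shown that $\mu\ge\mu_d(\lambda)$ is sufficient for logarithmic regret and that $\mu\ge\max_{k<d}\mu_k(\lambda)$ is necessary. For $d\ge3$, the latter quantity is at least $\max\{\mu_1,\mu_2\}$, and the former is at most $\mu_c$. Both therefore have the asymptotics in part 4.

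## A Missing Proofs in Section 2

We use the normalization of Section 2.2. All implicit constants in this appendix are absolute. On the line through $X$ and $Y$, define
$$v(Z):=\tfrac12\log H(Z)[U].$$
Its second derivative at $I$ in the direction $U$ is $3S_4/S_2-2(S_3/S_2)^2$. By (4), that of $V$ is at least $S_4/S_2$. By congruence, the same comparison holds at every point of the segment, so
$$\mathcal B_V(Y,X)\ge\tfrac13\mathcal B_v(Y,X).\tag{18}$$

### A.1 Proof of Lemma 2.6

Put $\tau:=\frac56-\frac{\sqrt{30}}9>0$ and $\zeta:=3\tau-\frac23$. Then
$$\tfrac32+\zeta^2-6\tau-3\tau^2=0,\qquad3\tau^2=c_*.\tag{19}$$

**Upper bound on $\mu_c$.** It suffices to consider configurations with $\mathrm{Drop}\ge\mathrm{Vol}$. Write $H=H(I)$, $\sigma=\sigma(I)$, and $W:=H^{-1}a_g$. By (7) and $\sigma\le1/\lambda$, we have $S_2+\sigma\le2u(1+O(1/\lambda))$. Hence
$$\|U-W\|_H^2=S_2+\sigma-2u=O(u/\lambda).\tag{20}$$
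Since $S_2-u=\langle U,H(U-W)\rangle$ and $\sigma-u=\langle W,H(W-U)\rangle$, both $S_2$ and $\sigma$ equal $u(1+O(\lambda^{-1/2}))$.

Put $\theta:=\lambda u$ and $\gamma:=\lambda S_3/u$. Both are $O(1)$ because $b\le3/\lambda$. Expanding (5) and $\log(1+\sigma)$ gives
$$\mathrm{Drop}=u+\frac{u^2}2-\frac{S_2}2-\frac23S_3+O(u\lambda^{-2}),\qquad\frac12\log(1+\sigma)=\frac\sigma2-\frac{u^2}4+O(u\lambda^{-3/2}).$$
As $S_2+\sigma\ge2u$, we obtain
$$\mathrm{Drop}-\mathrm{Vol}\le\frac u\lambda\Big(\frac34\theta-\frac23\gamma+O(\lambda^{-1/2})\Big)-\mathcal B_V(Y,X).\tag{21}$$

We bound the two terms in (4) separately. Since $\langle QU,JQU\rangle=S_3$ and $\gamma^2/\theta\ge2\zeta\gamma-\zeta^2\theta$,
$$\frac{\|\Pi JQU\|^2}{S_2}\ge\Big(\frac{S_3}{S_2}\Big)^2\ge\frac u\lambda\big(2\zeta\gamma-\zeta^2\theta-O(\lambda^{-1/2})\big).$$

For the other term, let $\hat a:=(0,a_g/\sqrt\lambda)$. Then $Q^*\hat a=a_g$, so $\Pi\hat a=QW$ and $\|\Pi^\perp\hat a\|^2\le1/\lambda-\sigma$. Since $a_g\ge0$ has trace at most one,
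$$\langle\hat a,JQU\rangle=\operatorname{tr}(a_gU^2)\ge u^2.$$
By (20),
$$|\langle QW,JQU\rangle-S_3|\le b\sqrt{S_2}\,\|U-W\|_H=O(u\lambda^{-3/2}).$$
Thus $\langle\Pi^\perp\hat a,JQU\rangle\ge\frac u\lambda(\theta-\gamma-O(\lambda^{-1/2}))$. Expanding $\|\Pi^\perp(JQU-\tau u\hat a)\|^2\ge0$ gives
$$\frac{\|\Pi^\perp JQU\|^2}{S_2}\ge\frac u\lambda\big(2\tau(\theta-\gamma)-\tau^2(1-\theta)-O(\lambda^{-1/2})\big).$$

The resulting lower bound on $D^2V[U,U]$ holds on the whole segment. Indeed, at $I-sU$ with $0\le s\le1$, the numbers $u$ and $u_i$ become $u/(1-su)$ and $u_i/(1-su_i)$, and the Hessian changes by a factor $1+O(b)$. So $u$, $S_2$, and $\sigma$ change by factors $1+O(1/\lambda)$, and $S_3$ changes by $O(u\lambda^{-2})$. In particular, (20) persists.

Integrating the lower bound and substituting in (21), we find that $\frac{2\lambda}u(\mathrm{Drop}-\mathrm{Vol})$ is at most $O(\lambda^{-1/2})$ plus
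$$\tfrac32\theta-\tfrac43\gamma-2\zeta\gamma+\zeta^2\theta-6\tau(\theta-\gamma)+3\tau^2(1-\theta).\tag{22}$$
By the definition of $\zeta$ and (19), this expression equals $c_*$ for all $\theta$ and $\gamma$. Since $\mathrm{Vol}\ge\frac u2(1-O(\lambda^{-1/2}))$, we obtain $\mu_c\le1+(c_*+O(\lambda^{-1/2}))/\lambda$.

**Lower bound on $\mu_2$.** Set
$$\theta:=\frac\tau{1+\tau-\zeta}\approx0.185,\qquad\eta:=\frac{\theta-\zeta}{1-\theta}\approx0.217,\qquad u:=\frac\theta\lambda .$$
Take $Y=I_2$, $U=\operatorname{diag}(u,-\eta u)$, and $g(Z)=-\log Z_{11}$. Put copies of $-\log Z_{22}$ in $\mathcal F$, so that their number plus $\lambda$ is within one of $(1-\theta)/(\eta^2u)\approx94\lambda$. Then
$$S_2=u+O(u^2),\qquad S_3=\zeta u^2+O(u^3),\qquad S_4=\Big(\zeta^2+\frac{\theta(1-\zeta)^2}{1-\theta}\Big)u^3+O(u^4).$$

Since $U$ is indefinite, $U^\perp$ has a basis of three positive definite matrices. Add to $\mathcal F$ $q$ copies of the loss of each, with $\alpha=0$. These losses are constant on the segment, so they change neither $\mathrm{Drop}$ nor $v$. Along the segment, they add $q\Sigma$ to the Hessian, where $\Sigma\ge0$ is constant with kernel $\mathbb RU$.

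On the segment, $q^{-3}\det H$ is a polynomial in $1/q$ with smooth coefficients. Its constant term is a fixed positive multiple of $e^{2v}$. Letting $q\to\infty$ therefore gives $\mathcal B_V\to\mathcal B_v$. Also, $\sigma(Y)\to u^2/S_2$. In this limit, $\mathrm{Vol}=u/2+O(u^2)$ and
$$\mathrm{Drop}-\mathrm{Vol}=u^2\Big(\frac34-\frac23\zeta-\frac12\zeta^2-\frac{3\theta(1-\zeta)^2}{2(1-\theta)}\Big)+O(u^3).$$
Because $\theta(1-\zeta)=\tau(1-\theta)$, the bracket multiplied by $2\theta$ equals (22) at $\gamma=\zeta\theta$, which is $c_*$. Hence $\mu_2\ge1+c_*/\lambda-O(\lambda^{-2})$. ∎

### A.2 Proof of Lemma 2.7

Suppose that a configuration has $\mathrm{Drop}>\mu\mathrm{Vol}$. Put $x:=-\log(1-u)>0$. Then
$$x>\mathcal B_L(Y,X)+\mu\mathrm{Vol}.\tag{23}$$
By (6), $x>\lambda\psi(u)=\lambda(e^x-1-x)\ge\lambda x(e^{x/2}-1)$. Hence
$$x<2\log(1+1/\lambda).\tag{24}$$

Put $y_i:=u_i/(1-u_i)$ and $S_X:=\sum_iw_iy_i^2=H(X)[U]$. Let $y$ be a random variable equal to $y_i$ with probability $w_iy_i^2/S_X$. Then $S_2/S_X=\mathbb E(1+y)^{-2}$, and Jensen's inequality gives
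$$\mathcal B_v(Y,X)=\tfrac12\log\frac{S_2}{S_X}+\mathbb Ey\ge\mathbb E\,\omega(y)\ge\omega(\mathbb Ey).\tag{25}$$

Let $\epsilon:=x/\mu$, and assume for now that $\epsilon$ is below a small absolute constant. By (18) and (23), $\mathcal B_v\le3\epsilon$ and $\log(1+\sigma(Y))\le2\epsilon$. By (25), $\mathbb Ey=O(\sqrt\epsilon)$ and $S_2/S_X=1+O(\sqrt\epsilon)$. The convexity of $\omega(y)/y^2$ now gives
$$\mathcal B_L(Y,X)=S_X\,\mathbb E\frac{\omega(y)}{y^2}\ge\big(1-O(\sqrt\epsilon)\big)\frac{S_2}2.\tag{26}$$
Combining (6), (23), and (26), we obtain
$$x\ge\big(1-O(\sqrt\epsilon)\big)\Big(\frac{S_2}2+\frac{\mu u^2}{2S_2}\Big)\ge\big(1-O(\sqrt\epsilon)\big)u\sqrt\mu .$$
Since $x/u=x/(1-e^{-x})\le1+x$, this yields
$$\sqrt\mu\le\big(1+O(\sqrt\epsilon)\big)(1+x).\tag{27}$$
If instead $\epsilon$ exceeds the small constant, then $\mu=O(x)$. In both cases, (24) bounds $\mu$ in terms of $\lambda$, so $\mu_c$ is finite.

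Now let $\lambda\to0$ and put $\ell:=\log(1/\lambda)$. We may assume that $\mu\ge\ell^2/10$. Then $\epsilon\to0$ by (24), and $S_X=O(x)$ by (23) and (26). The largest eigenvalue of $U$ gives an index with $w_i=\lambda$ and $y_i\ge e^x-1$. By (25),
$$\lambda(e^x-1)^2\,\omega(e^x-1)\le S_X\,\mathbb E\,\omega(y)=O(x^2/\mu)=O(1).$$
Hence $x\le\ell/3+O(1)$, and (27) gives $\mu\le(\frac19+o(1))\ell^2$. ∎

## B Commuting Matrices

For the logarithmic barrier alone, polylogarithmic regret in fixed dimension goes back to van Erven et al. [11]. A covering argument gives such a bound for every volumetric weight.

**Proposition B.1.** *Fix $d$, $\lambda>0$, and $\mu>0$. If $A_1,\dots,A_T$ commute, then $\mathrm{Regret}_T=O(\log^dT)$.*

*Proof.* Take the $A_t$ diagonal. Each $P_t$ is strictly convex and invariant under conjugation by diagonal unitaries, so the iterates are diagonal.

We have $P_t(cZ)=P_t(Z)-N_t\log c$ with $N_t:=t+\lambda d+\mu d^2$. Optimality therefore gives $-\nabla P_t(\rho_{t+1})=N_tI$. The gradients of the losses and of $V_t$ are negative semi-definite, so $\rho_{t+1}\ge(\lambda/N_T)I$.

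Group the iterates according to the dyadic intervals that contain their diagonal entries. One entry is at least $1/d$, so there are $O(\log^{d-1}T)$ groups. Fix a group and a member $\bar\rho$ of it, and put
$$\bar\sigma_t:=\|\nabla f_t(\bar\rho)\|^2_{H_{t-1}(\bar\rho)^{-1}}\le1/\lambda .$$
Each $\rho_t$ in the group lies between $\bar\rho/2$ and $2\bar\rho$, so $\sigma_t\le16\bar\sigma_t$. By Lemma 2.1(a),
$$\sum_{t=1}^T\log(1+\bar\sigma_t)=2V_T(\bar\rho)-2V_0(\bar\rho)\le d^2\log(1+T/\lambda).$$
Summing over the groups gives $\sum_t\sigma_t=O(\log^dT)$.

Finally, put $r:=\|\rho_{t+1}-\rho_t\|_{H_{t-1}(\rho_t)}$. Lemmas 2.1(c) and 2.3 give
$$\delta_t\le\log(1+r\sqrt{\sigma_t})-\lambda\omega(r/\sqrt\lambda).$$
Since $\sigma_t\le1/\lambda$, the right-hand side is negative once $r$ exceeds a constant depending on $\lambda$. For smaller $r$, it is at most $r\sqrt{\sigma_t}-cr^2$ for some $c>0$ depending on $\lambda$. In both cases $\delta_t\le O(\sigma_t)$. The proposition follows from (2) and Lemma 3.1. ∎
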